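# A Gaussian Denoiser's Jacobian Can Miss Almost Every Dimension of Self-Similar Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact Gaussian denoiser offers two readouts of local intrinsic dimension (LID). *Response* is the trace of its Jacobian at a clean data point, and *Full* adds a correction for the displacement of the reconstruction. On rectifiable data, Response alone recovers LID almost everywhere. We study how much of this guarantee survives for arbitrary laws on $\mathbb R^D$, after averaging over logarithmic noise scales. This averaging makes Full consistent wherever LID exists, but it does not repair Response. Write $d$ for the dimension and $k=D-d$. For large $D$ and $k\ge C_0D^{1/3}(\log D)^{2/3}$, we construct self-similar laws whose averaged Response is $O(d/\sqrt{Dk})$ almost everywhere. In particular, data of dimension $0.99D$ can have averaged Response bounded independently of $D$. Conversely, for every law and almost every point with $d\ge1$, the upper average of Response is at least a constant times $d/\sqrt{D(1+k\log(eD/k))}$. Where both bounds apply, they agree up to a factor $O(\sqrt{\log(eD/k)})$, and hence up to constants when $d/D$ stays away from one.

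## 1 Introduction

A distribution can occupy far fewer dimensions than the space that contains it. Its local intrinsic dimension at $x$ is the exponent $d$ with which the mass of a small ball around $x$ decays. For manifold data this exponent counts tangent directions, but its definition needs no manifold.

Generative estimators obtain the exponent from a noisy observation $X+\varepsilon Z$, where $X\sim\mu$ and $Z\sim\mathcal N(0,I_D)$ are independent. LIDL and FLIPD use the slope of the noisy log-density in $\log\varepsilon$ (Tempczyk et al., 2022; Kamkari et al., 2024). Anonymous (2026) splits this Full readout into Response and a correction, for Gaussian and other kernels. That paper proves that Response suffices at interior points of manifolds and at almost every point of a rectifiable law. Its examples of a nonvanishing correction are boundaries, creases and corners, which carry no mass. At a smooth boundary the Gaussian deficit is only $2/\pi$.

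These results leave room for a much broader guarantee. Response might approximate LID at typical points of every law, perhaps within a constant factor once oscillations in scale are averaged out. We therefore ask: *how small can Response be at typical points of a $d$-dimensional law in $\mathbb R^D$?*

We answer for Gaussian noise and the exact posterior mean, so no learning or sampling error is involved. The contributions are as follows.

- **A lower bound for every data law.** At almost every point of lower local dimension $d\ge1$, the upper scale average of Response is at least a constant times $d/\sqrt{D(1+k\log(eD/k))}$, where $k=D-d$ (Theorem 2.2).
- **Data laws that nearly attain it.** For large $D$ and $k\ge C_0D^{1/3}(\log D)^{2/3}$, there are strongly separated self-similar laws with averaged Response $O(d/\sqrt{Dk})$ (Theorem 2.3). If also $k=o(D)$, then at all but a vanishing fraction of scales Full equals $(1+o(1))d$ while Response is at most $1/D$.

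## 2 A Worst-Case Law for Response

### 2.1 Two readouts, averaged over scales

Let $\mu$ be a Borel probability measure on $\mathbb R^D$, and write the noise width as $\varepsilon=e^{-s}$. The Gaussian mass and the posterior at a query $x$ are

$$
\Phi_s(x)=\int e^{-|u-x|^2/2\varepsilon^2}\mu(du),\qquad
\pi_s(du\mid x)=\frac{e^{-|u-x|^2/2\varepsilon^2}\mu(du)}{\Phi_s(x)} .
$$

The noisy density is $\rho_\varepsilon=(2\pi\varepsilon^2)^{-D/2}\Phi_s$, and the denoiser $b_\varepsilon(x)$ is the mean of $\pi_s(\cdot\mid x)$. For $U\sim\pi_s(\cdot\mid x)$, put $W=(U-x)/\varepsilon$. The standard Gaussian identities (Anonymous, 2026, Appendix B) express Response and Full as

$$
R_s(x)=\operatorname{tr}Jb_\varepsilon(x)=\operatorname{tr}\operatorname{Cov}(W),\qquad
F_s(x)=D+\varepsilon\partial_\varepsilon\log\rho_\varepsilon(x)=\mathbb E|W|^2. \tag{1}
$$

Thus $0\le R_s\le F_s$, and the correction is $|\mathbb EW|^2$.

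The lower local dimension is $d(x)=\liminf_{r\downarrow0}\log\mu(B(x,r))/\log r$. It is at most $D$ almost everywhere, and we call it the LID when the limit exists. Readouts on fractal data can oscillate with $s$, so we average them. For Full this gives the familiar integrated form of LIDL.

**Proposition 2.1** (Averaged Full recovers LID)**.** *If the LID at $x$ exists and is finite, then $T^{-1}\int_0^TF_s(x)\,ds\to d(x)$.*

The corresponding quantity for Response is

$$
\overline R(x)=\limsup_{T\to\infty}\frac1T\int_0^TR_s(x)\,ds .
$$

It agrees with the small-noise limit of Response whenever that limit exists.

### 2.2 The lower bound and the construction

For $0\le d\le D$, define

$$
k=D-d,\qquad \Lambda=1+k\log\frac{eD}{k},\qquad L_D(d)=\frac{d}{\sqrt{D\Lambda}}, \tag{2}
$$

with $\Lambda=1$ when $k=0$.

**Theorem 2.2** (Lower bound for every law)**.** *For every $D\ge1$, every Borel probability measure $\mu$ on $\mathbb R^D$, and $\mu$-almost every $x$ with $d(x)\ge1$,*

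$$
\overline R(x)\ge10^{-4}L_D(d(x)).
$$

The *upper density* of a set of scales $E\subset[0,\infty)$ is $\limsup_T|E\cap[0,T]|/T$.

**Theorem 2.3** (Self-similar laws with small Response)**.** *There are absolute constants $C_0,C,D_0$ with the following property. Let $D\ge D_0$ and $0<d<D$, and suppose $k=D-d\ge C_0D^{1/3}(\log D)^{2/3}$. Then there is a self-similar probability measure $\mu$ on $\mathbb R^D$, with strong separation, such that at $\mu$-almost every $x$ the LID equals $d$ and:*

1. *$\overline R(x)\le Cd/\sqrt{Dk}$;*
2. *$R_s(x)\le1/D$ outside a set of scales of upper density at most $C(\log D)/k$;*
3. *$|F_s(x)-d|\le C\sqrt{Dk}$ outside a set of scales of upper density at most $Ck/D$.*

Proposition 2.1 is proved in Appendix A, Theorem 2.2 in Appendix B, and Theorem 2.3 in Appendices C and D.

### 2.3 Consequences

Let $\Psi_D(d)$ be the infimum of $\operatorname{ess\,sup}_\mu\overline R$ over all laws on $\mathbb R^D$ whose LID equals $d$ almost everywhere. The two theorems give the following.

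**Corollary 2.4** (Worst-case Response)**.** *If $D\ge D_0$, $d\ge1$ and $k\ge C_0D^{1/3}(\log D)^{2/3}$, then, with absolute constants $c,C>0$,*

$$
\frac{c\,d}{\sqrt{Dk\log(eD/k)}}\le\Psi_D(d)\le\frac{C\,d}{\sqrt{Dk}} .
$$

Table 1: Worst-case averaged Response as $D\to\infty$. Averaged Full equals $d$ in every row.

| Dimension of the data | $\Psi_D(d)$ |
|---|---|
| $1\le d\le D/2$ | $\Theta(d/D)$ |
| $d/D$ fixed in $(0,1)$ | $\Theta(1)$ |
| $d=D-D^{\alpha}$, with $1/3<\alpha<1$ fixed | $D^{(1-\alpha)/2+o(1)}$ |

Counting eigenvalues does not avoid the failure. The matrix $Jb_\varepsilon=\operatorname{Cov}(W)$ is positive semidefinite, so its trace bounds each eigenvalue.

**Corollary 2.5** (Spectral counts)**.** *At the points and scales covered by Theorem 2.3(2), every eigenvalue of $Jb_\varepsilon(x)$ lies in $[0,1/D]$. Counting eigenvalues above any larger threshold returns dimension zero.*

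## 3 Data Laws with Small Response

The construction places almost all mass on the leaves of a tree and a little mass on every internal node. The internal nodes barely affect the dimension, but they capture the posterior. Set

$$
\begin{gathered}
\kappa=\min(k,10^{-6}D),\qquad \tau=\frac1{400}\sqrt{\frac{\kappa}{D}},\qquad
M=\Big\lceil\frac{8\log D}{\tau}\Big\rceil,\qquad m=D-M-1,\\
N=\big\lceil e^{(m-\kappa/2)\tau/2}\big\rceil,\qquad n=D^4,\qquad p=D^{-10},\qquad v_l=e^{-l\tau}.
\end{gathered}\tag{3}
$$

**The tree.** The root, at level zero, is the origin. Each node at level $l<n$ has $N$ children. Their increments are independent and uniform on the sphere of radius $\sqrt{m(v_l-v_{l+1})}$ in the orthogonal complement of the last $\min(l,M)$ increments leading to the parent. Different parents use independent randomness. We denote nodes by their positions, while keeping distinct addresses distinct. A node $u$ at level $l$ receives probability

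$$
\nu(u)=pN^{-l}\quad(l<n),\qquad \nu(u)=(1-np)N^{-n}\quad(l=n).
$$

Appendix C selects one realization of this tree.

**The data law.** Let $[u]$ be a nearest point to $u$ in $\delta\mathbb Z^D$, where $\delta=\sqrt{v_n/D}$. For independent $u_0,u_1,\ldots\sim\nu$, let $\mu$ be the law of

$$
X=\sum_{q\ge0}\gamma^q[u_q],\qquad 0<\gamma\le\gamma_0:=\delta e^{-D}. \tag{4}
$$

The ratio $\gamma$ is tuned to make the dimension exactly $d$.

**Outline of the proofs.** Seen from a typical leaf, the posterior is nearly a point mass at one ancestor. As the noise decreases, it jumps from each ancestor to the next. A jump adds $O(1)$ to $\int R_s\,ds$, whereas one level adds about $\log N\asymp\sqrt{Dk}$ to $\int F_s\,ds$.

The lower bound shows that no law can do much better. When $k\ll D$, an entropy argument keeps Full within $O(\sqrt{D\Lambda})$ of $D$ on average. The posterior must therefore move toward the query over scale intervals of length about $\sqrt{\Lambda/D}$. A resampling argument then shows that such an interval costs a constant amount of integrated Response on average.

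## 4 Conclusion

The guarantee that Response suffices on rectifiable data has no extension to general laws with a dimension-free approximation factor. This remains true for Gaussian noise, exact denoisers, typical queries and scale averaging. In high dimension the correction can carry almost the whole LID.

Two gaps remain. The bounds in Corollary 2.4 differ by $\sqrt{\log(eD/k)}$, and the construction does not cover codimension below $C_0D^{1/3}(\log D)^{2/3}$. The constants are not optimized, and $D_0$ is very large. The results make no claim about natural datasets or non-Gaussian kernels.

## 5 Related Work

The closest work is Anonymous (2026), which supplies the two readouts and the positive results whose limits we study. Leung et al. (2025) prove consistency of the density slope on manifolds, and Seo et al. (2026) give its bias and minimax estimation rate there. Brosse & Dalalyan (2026) expand the Gaussian score and Hessian near boundaries and corners. Kim (2026) uses the trace and thresholded spectrum of the denoiser Jacobian, and Osada (2026) filters the spectrum of the log-density Hessian. The dimension-recovery guarantees above rest on manifold or tangent structure, which Theorem 2.2 does not assume.

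For general laws, Response has been studied at *noisy* queries. Its mean under $\rho_\varepsilon$ is the normalized minimum mean-square error. The I–MMSE relation ties this mean to information dimension, although it can oscillate for self-similar laws (Guo et al., 2005; Wu & Verdú, 2011; see also Raju & Zhang, 2026). Theorem 2.3 shows that this link breaks at clean queries.

Several proof ideas have earlier sources. The tree is related to successive refinement codes (Equitz & Cover, 1991) and to the generalized random energy model (Derrida, 1985). Paths with orthogonal increments appear in Subag (2021). Lemma C.1 is a variant of the comparison between spherical and Gaussian channel inputs used by Polyanskiy et al. (2010), and its proof rederives a Bessel-ratio bound of the type in Amos (1974). Lemma B.2 is a stability form of the Shannon lower bound (Shannon, 1959). Lemma B.3 uses the variational principle familiar from rate–distortion theory (Blahut, 1972).

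## A Posterior Identities and a Tail Bound

Write $V_s(x)=\operatorname{Var}(|W|^2)$ under $\pi_s(\cdot\mid x)$. The logarithm of the Gaussian weight has $s$-derivative $-|W|^2$. A polynomial times a Gaussian is bounded, so we may differentiate under the integral to get

$$
\partial_s\log\Phi_s=-F_s,\qquad \partial_sF_s=2F_s-V_s,\qquad
|\partial_sb_{e^{-s}}|=e^{-s}\big|\operatorname{Cov}(W,|W|^2)\big|\le e^{-s}\sqrt{R_sV_s}. \tag{5}
$$

Fubini's theorem also gives

$$
\Phi_s(x)=\int_0^\infty\mu(B(x,\varepsilon r))\,re^{-r^2/2}\,dr. \tag{6}
$$

**Proof of Proposition 2.1.** By (5), $\int_0^TF_s\,ds=\log\Phi_0-\log\Phi_T$. We have $\Phi_T(x)\ge e^{-1/2}\mu(B(x,e^{-T}))$ and $\Phi_T\le1$. If $0<d'<d(x)$, then $\mu(B(x,r))=O(r^{d'})$ uniformly in $r>0$, so (6) gives $\Phi_T(x)=O(e^{-d'T})$. Hence $-T^{-1}\log\Phi_T(x)\to d(x)$. ∎

**Lemma A.1** (Tail bound at typical queries)**.** *If $X\sim\mu$, $U\sim\pi_s(\cdot\mid X)$ and $W=(U-X)/\varepsilon$, then $\mathbb Ee^{|W|^2/4}\le e^{3D}$.*

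*Proof.* Partition space into grid cubes of side $\varepsilon$. If $x$ lies in the cube $\mathcal Q$, then $\Phi_s(x)\ge e^{-D/2}\mu(\mathcal Q)$. For each $u$, it follows that

$$
\int\frac{e^{-|u-x|^2/4\varepsilon^2}}{\Phi_s(x)}\mu(dx)
\le e^{D/2}\sum_{\mathcal Q}\sup_{x\in\mathcal Q}e^{-|u-x|^2/4\varepsilon^2}
\le e^{D/2}(3+2\sqrt\pi)^D\le e^{3D}.
$$

Here the sum factors over coordinates, and each factor is at most $3+\int e^{-y^2/4}dy$. Now integrate against $\mu(du)$. ∎

In particular, $\mathbb ER_s(X)^2$, $\mathbb EF_s(X)^2$ and $\mathbb EV_s(X)$ are bounded uniformly in $s$.

## B Proof of the Lower Bound

We first prove a bound in expectation under a uniform growth condition. Section B.5 removes that condition.

**Proposition B.1.** *Let $3/4\le d<D$. Suppose $\mu$ has compact support and $\sup_{y,r}r^{-d}\mu(B(y,r))<\infty$. Then*

$$
\limsup_{T\to\infty}\frac1T\int_0^T\mathbb ER_s(X)\,ds\ge\frac{L_D(d)}{6720}.
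$$

Fix a free ultrafilter on the positive integers. When $\mathbb Ef_s(X)$ is bounded in $s$, let $\langle f\rangle$ be the limit of $T^{-1}\int_0^T\mathbb Ef_s(X)\,ds$ along it. This average is linear, monotone and invariant under shifts in $s$. It suffices to bound $\langle R\rangle$.

Let $H(s)$ be the differential entropy of $X+e^{-s}Z$. It is nonincreasing. The function $H(s)+Ds$ is nondecreasing, because it equals $I(X;X+e^{-s}Z)$ up to a constant. By (6), $\sup_y\Phi_s(y)=O(e^{-ds})$, and therefore

$$
H(s)\ge-\log\sup\rho_\varepsilon\ge-ks-O(1). \tag{7}
$$

Jensen's inequality applied to $\rho_\varepsilon(x)=\mathbb E\rho_{\varepsilon/\sqrt2}(x+\varepsilon Z/\sqrt2)$ gives

$$
-\mathbb E\log\rho_\varepsilon(X)\le H(s+\tfrac12\log2)\le H(s). \tag{8}
$$

The bound on $\sup\Phi_s$ and (8) show that $dT-O(1)\le-\mathbb E\log\Phi_T(X)\le DT+O(1)$. Thus (5) yields

$$
d\le\langle F\rangle\le D,\qquad \langle V\rangle=2\langle F\rangle. \tag{9}
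$$

### B.1 A bound of order $d/D$

At a fixed query, let $W'$ be an independent copy of $W$. Then $V_s=\frac12\mathbb E(|W|^2-|W'|^2)^2$ and $R_s=\frac12\mathbb E|W-W'|^2$. If both squared norms are at most $56D$, then $(|W|^2-|W'|^2)^2\le224D|W-W'|^2$. Otherwise we bound the left side by the larger fourth power. Averaging also over the query gives

$$
\mathbb EV_s\le224D\,\mathbb ER_s+\mathbb E\big[|W|^4;\ |W|^2>56D\big].
$$

Since $z^2\le35e^{z/8}$ for $z\ge0$, Lemma A.1 bounds the last term by $35e^{-7D}e^{3D}<1$. By (9) and $d\ge3/4$,

$$
\langle R\rangle\ge\frac{2d-1}{224D}\ge\frac{d}{336D}. \tag{10}
$$

### B.2 The posterior residual is close to Gaussian

Put $a=\frac12\log(D/k)$ and $G_s=H(s)-H(s+a)+k/2$. This function is nonnegative and bounded. Its integral telescopes, so (7) gives

$$
\langle G\rangle\le ak+k/2=(\Lambda-1)/2. \tag{11}
$$

**Lemma B.2** (Gaussian residual)**.** *Take $X,U,W$ as in Lemma A.1 and an independent $Z\sim\mathcal N(0,I_D)$. Let $\Xi=-W+\sqrt{k/D}\,Z$, and let $Q=\mathbf 1_E(X)$ for a Borel set $E$. Then*

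$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\Xi\mid U,Q)\,\big\|\,\mathcal N(0,I_D)\big)\le G_s+\log2.
$$

*Proof.* Let $Y=X+\varepsilon\sqrt{k/D}\,Z$. Then $\Xi=(Y-U)/\varepsilon$, and $Y$ has entropy $H(s+a)$. Write $\varphi_\varepsilon$ for the density of $\varepsilon Z$. The left side equals

$$
-h(Y\mid U,Q)-\mathbb E\log\varphi_\varepsilon(Y-U)
=I(Y;U,Q)-H(s+a)-\mathbb E\log\varphi_\varepsilon(X-U)+k/2.
$$

Data processing gives $I(Y;U,Q)\le I(X;U)+\log2$. Moreover,

$$
I(X;U)\le\mathbb E\,\mathrm{KL}(\pi_s(\cdot\mid X)\|\mu)
=\mathbb E\log\varphi_\varepsilon(X-U)-\mathbb E\log\rho_\varepsilon(X).
$$

Combining these bounds with (8) proves the lemma. ∎

We draw two consequences from the entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$. Linear test functions show that the divergence from $\mathcal N(0,I_D)$ is at least half the squared norm of the mean. Hence

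$$
\mathbb E\big|\mathbb E[W\mid U,Q]\big|^2\le2(G_s+\log2). \tag{12}
$$

Next take $E=\{F_s<D\}$, and on $Q=1$ use the test function $\lambda(D-|\Xi|^2)$ with $\lambda>0$. We have $\log\mathbb Ee^{\lambda(D-|Z|^2)}\le D\lambda^2$ and $\mathbb E[|\Xi|^2\mid X]=F_s(X)+k$. Therefore

$$
\lambda\,\mathbb E(D-F_s)_+\le\lambda k+G_s+\log2+D\lambda^2 .
$$

Choose $\lambda=\sqrt{\Lambda/D}$ and average over scales. Using (11), $k\le\sqrt{D\Lambda}$ and $\langle F\rangle\le D$, we obtain

$$
\langle(F-D)_+\rangle\le\langle(D-F)_+\rangle\le3\sqrt{D\Lambda}. \tag{13}
$$

### B.3 Approaching the query requires large steps

The next lemma bounds the decrease in squared distance to the query by the *squared* length of the step. It excludes a slow approach along a straight line, which would cost little variance.

**Lemma B.3** (Resampling inequality)**.** *Let $s'>s$ and $\varepsilon=e^{-s}$. Given $X\sim\mu$, draw $U\sim\pi_s(\cdot\mid X)$ and $U'\sim\pi_{s'}(\cdot\mid X)$ independently. For every $Q=\mathbf 1_E(X)$,*

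$$
\mathbb E\big[Q\big(|X-U|^2-|X-U'|^2-2|U-U'|^2\big)\big]\le\varepsilon^2(2G_{s'}+3).
$$

*Proof.* On $Q=0$, set $\widetilde U=U$. On $Q=1$, draw $\widetilde U$ from the conditional law of $U$ given $(U',Q=1)$, using fresh randomness. Then $(Q,U',\widetilde U)$ and $(Q,U',U)$ have the same law.

Conditionally on $Q=1$, both $X\to U'\to\widetilde U$ and $U'\to X\to U$ are Markov chains. Thus

$$
I(X;\widetilde U\mid Q=1)\le I(U';\widetilde U\mid Q=1)=I(U';U\mid Q=1)\le I(X;U\mid Q=1).
$$

Since $Q$ is a binary function of $X$, it follows that

$$
I(X;\widetilde U)\le\log2+I(X;\widetilde U\mid Q)\le\log2+I(X;U\mid Q)\le\log2+I(X;U).
$$

For any random vector $U^\circ$ coupled to $X$,

$$
I(X;U^\circ)+\mathrm{KL}(\mathrm{Law}(U^\circ)\|\mu)+\frac{\mathbb E|X-U^\circ|^2}{2\varepsilon^2}
=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U^\circ\mid X)\,\|\,\pi_s(\cdot\mid X)\big)-\mathbb E\log\Phi_s(X).
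$$

This expression is minimized by $U^\circ=U$, where it is finite. Because $U$ and $\widetilde U$ have the same law and agree on $Q=0$, comparing them gives

$$
\mathbb E[Q|X-U|^2]\le\mathbb E[Q|X-\widetilde U|^2]+2\varepsilon^2\log2 .
$$

Expand the square using $X-\widetilde U=(X-U')+(U'-\widetilde U)$. By conditional independence and (12) at scale $s'$, the cross term satisfies

$$
2\,\mathbb E\big[Q\,\mathbb E[X-U'\mid U',Q]^\top(U'-\widetilde U)\big]
\le2\varepsilon^2(G_{s'}+\log2)+\mathbb E[Q|U'-\widetilde U|^2].
$$

Finally, $\mathbb E[Q|U'-\widetilde U|^2]=\mathbb E[Q|U'-U|^2]$ and $4\log2<3$. ∎

### B.4 Proof of Proposition B.1

If $\Lambda>D/400$, then (10) already gives $\langle R\rangle\ge L_D(d)/6720$. Otherwise put $\Delta=10\sqrt{\Lambda/D}\le1/2$ and $s'=s+\Delta$. At each query, define

$$
A_s=\int_s^{s'}R_\sigma\,d\sigma,\qquad
P_s=F_s-e^{-2\Delta}F_{s'}=\int_s^{s'}e^{-2(\sigma-s)}V_\sigma\,d\sigma\ge0,
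$$

where the last equality follows from (5). Cauchy–Schwarz and (5) give $|b_{e^{-s}}-b_{e^{-s'}}|^2\le\varepsilon^2A_sP_s$. Consequently,

$$
\varepsilon^{-2}\,\mathbb E[|U-U'|^2\mid X]\le R_s+R_{s'}+A_sP_s .
$$

Also $\mathbb E[|X-U|^2-|X-U'|^2\mid X]=\varepsilon^2P_s$. Lemma B.3 with $E=\{A_s<1/2\}$ therefore yields

$$
\mathbb E[P_s(1-2A_s)_+]\le2G_{s'}+3+2\mathbb ER_s+2\mathbb ER_{s'}. \tag{14}
$$

On the other hand, $1-e^{-2\Delta}\ge\Delta$ and $0\le(1-2A_s)_+\le1$, so

$$
P_s(1-2A_s)_+\ge D\Delta(1-2A_s)-(D-F_s)_+-(F_{s'}-D)_+ .
$$

Insert this in (14) and average over scales. Using $\langle A\rangle=\Delta\langle R\rangle$, (11) and (13), we get

$$
D\Delta\big(1-2\Delta\langle R\rangle\big)\le6\sqrt{D\Lambda}+3\Lambda+4\langle R\rangle\le9\sqrt{D\Lambda}+4\langle R\rangle .
$$

With our choice of $\Delta$, this says $\sqrt{D\Lambda}\le(200\Lambda+4)\langle R\rangle$. Hence $\langle R\rangle\ge\sqrt{D/\Lambda}/204\ge L_D(d)/204$. ∎

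### B.5 From expectations to almost every point

Now let $\mu$ be arbitrary, and fix a rational $d\in[3/4,D)$. Suppose that

$$
\{x:\ d(x)>d,\ \overline R(x)\le10^{-4}L_D(d)\}
$$

has positive measure. It then contains a compact set $E$ of positive measure on which $\mu(B(x,r))\le r^d$ for all $r$ below a common threshold. The law $\mu'=\mu(\cdot\mid E)$ satisfies the hypotheses of Proposition B.1.

The Besicovitch density theorem states that $\mu(E\cap B(x,r))/\mu(B(x,r))\to1$ for $\mu$-almost every $x\in E$ (Mattila, 1995, Corollary 2.14). In (6), balls of radius larger than a fixed $r_1$ contribute at most $e^{-r_1^2/2\varepsilon^2}$. This is negligible compared with $\Phi_s(x)\ge\mu(B(x,r_1/2))e^{-r_1^2/8\varepsilon^2}$. Hence $\pi_s(E\mid x)\to1$ at such points.

The posterior for $\mu'$ is $\pi_s(\cdot\mid x)$ conditioned on $E$. Writing $R'_s$ for its Response, the law of total variance gives $R_s(x)\ge\pi_s(E\mid x)R'_s(x)$. Thus $\overline{R'}\le10^{-4}L_D(d)$ holds $\mu'$-almost everywhere.

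By Lemma A.1, the averages $T^{-1}\int_0^TR'_s\,ds$ are bounded in $L^2(\mu')$ and so are uniformly integrable. The reverse Fatou lemma bounds the limit superior of their expectations by $10^{-4}L_D(d)$, contradicting Proposition B.1.

The displayed set is therefore null for every such rational $d$. Letting $d\uparrow d(x)$ and using the continuity of $L_D$ proves Theorem 2.2. ∎

## C The Posterior on the Tree

In Appendices C and D, the letters $c,C$ and all implied constants are absolute. We choose $C_0$ large and then $D_0$ large. The parameters (3) then satisfy $\kappa\tau\ge C_0^{3/2}(\log D)/400$. With $\beta=m/2-(\log N)/\tau$, we have

$$
M+2\le\frac\kappa4,\quad m\ge\frac D2,\quad \frac\kappa5\le\beta\le\frac\kappa4,\quad
\frac{D\tau}4\le\log N\le\frac{D\tau}2,\quad \tau\ge\max\Big(\frac1{\sqrt D},\frac{2\kappa}D\Big). \tag{15}
$$

We use the noise variance $t$ as the scale variable and write $g_t(z)=e^{-|z|^2/2t}$.

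### C.1 Geometry of a path

Let $a_0,\ldots,a_n$ be a path from the root to a leaf. Its increment at level $h$ has norm at most $\sqrt{D\tau v_h}$, and increments at most $M$ levels apart are orthogonal. For $i\le l$, expanding the square therefore gives

$$
\big||a_l-a_i|^2-m(v_i-v_l)\big|
\le2D\tau\sum_{h\ge i}\sum_{h'>h+M}\sqrt{v_hv_{h'}}
\le\frac{CDv_ie^{-M\tau/2}}{\tau}\le\frac{v_i}D. \tag{16}
$$

In particular, every node has norm at most $\sqrt D$.

### C.2 A spherical increment is dominated by a Gaussian one

**Lemma C.1.** *Let $\xi$ be uniform on the centered sphere of radius $\sigma\sqrt m$ in a subspace of dimension $m'\ge m+1$. For all $z\in\mathbb R^D$ and $t>0$,*

$$
\mathbb Eg_t(z-\xi)\le\Big(\frac t{t+\sigma^2}\Big)^{m/2}g_{t+\sigma^2}(z).
$$

*Proof.* Let $\theta$ be one coordinate of a uniform unit vector in $\mathbb R^{m'}$, and put $\psi(\lambda)=\log\mathbb Ee^{\lambda\theta}$ for $\lambda\ge0$. The density of $\theta$ is proportional to $(1-\theta^2)^{(m'-3)/2}$. Under the exponentially tilted law, integration by parts gives $(m'-1)\mathbb E_\lambda\theta=\lambda\mathbb E_\lambda(1-\theta^2)$. Since $\psi'=\mathbb E_\lambda\theta\ge0$, we obtain $m\psi'\le\lambda(1-\psi'^2)$.

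Thus $\psi'(\lambda)$ is at most the root $u\in[0,1)$ of $mu=\lambda(1-u^2)$. That root attains the maximum below, and so equals the derivative of that maximum in $\lambda$. Integrating from zero gives

$$
\psi(\lambda)\le\max_{0\le u<1}\Big\{\lambda u+\frac m2\log(1-u^2)\Big\}.
$$

Projecting $z$ onto the subspace does not increase its norm. Hence

$$
\log\frac{\mathbb Eg_t(z-\xi)}{g_{t+\sigma^2}(z)}
\le\max_u\Big\{-\frac{\sigma^2|z|^2}{2t(t+\sigma^2)}+\frac{u\sigma\sqrt m\,|z|}t-\frac{m\sigma^2}{2t}+\frac m2\log(1-u^2)\Big\}.
$$

Put $y=(t+\sigma^2)/t$. Maximizing the expression in braces over $|z|$ gives $\frac m2[1-y(1-u^2)+\log(1-u^2)]$, which is at most $-\frac m2\log y$. ∎

The lemma loses no multiplicative constant, so it can be iterated along a path of any length.

### C.3 Two ancestors dominate

For $0\le i\le l\le n$, define

$$
T_{il}=t+v_i-v_l,\qquad w_{il}(t)=N^{-i}\Big(\frac t{T_{il}}\Big)^{m/2}e^{-mv_i/2T_{il}},\qquad w_i=w_{ii}.
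$$

These numbers will bound the total weight of the level-$l$ nodes that leave the query's path after level $i$. The diagonal terms satisfy

$$
\log\frac{w_{i+1}(t)}{w_i(t)}=\Big(\frac{t_i}t-1\Big)\log N,\qquad
t_i:=\frac{m(v_i-v_{i+1})}{2\log N}=v_i\,\frac{1-e^{-\tau}}\tau\,\frac m{m-2\beta}. \tag{17}
$$

By (15), $|\log(t_i/v_i)|\le\tau$.

**Lemma C.2.** *Let $0\le j<n$ and $|\log(t/t_j)|\le2\tau/3$. For every pair $(i,l)$ other than $(j,j)$ and $(j+1,j+1)$,*

$$
w_{il}(t)\le D^{-40}\max\{w_j(t),w_{j+1}(t)\}.
$$

*Proof.* It suffices to establish a logarithmic gap of $c\kappa\tau$, since this exceeds $40\log D$ for large $C_0$.

*Diagonal terms.* We have $t_i/t\ge e^{\tau/3}$ for $i<j$ and $t_i/t\le e^{-\tau/3}$ for $i>j$. By (17), the largest $w_i$ has $i\in\{j,j+1\}$. Every $w_i$ with another index is smaller by a logarithmic gap of at least $(\tau/4)\log N\ge c\kappa$.

For $i<l$, introduce $\chi(z)=\log(1+z)-z/(1+z)$ on $(-1,\infty)$. Since $\chi'(z)=z/(1+z)^2$, this function is nonnegative and increases as $z$ moves away from zero. It satisfies $z^2/4\le\chi(z)\le z^2$ for $|z|\le1/4$. Because $N^{-i}=v_i^{m/2-\beta}$, the quantity $\log w_{il}(t)$ equals a function of $t$ alone plus

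$$
\mathcal E_{il}=-\beta\log\frac{v_i}t-\frac m2\chi\Big(\frac{t-v_l}{v_i}\Big).
$$

Put $z=t/v_l-1$ and $\zeta=100\tau$, so that $D\zeta^2=\kappa/16$.

*Off-diagonal terms with $|z|\le\zeta$.* Let $\omega=v_l/v_i\le e^{-\tau}$. Then

$$
\chi(z)-\chi(\omega z)=\int_\omega^1\frac{uz^2}{(1+uz)^2}\,du\le2\zeta^2\log\frac1\omega .
$$

It follows that $\mathcal E_{il}-\mathcal E_{ll}\le-(\beta-m\zeta^2)\log(1/\omega)\le-\kappa\tau/8$. The diagonal case bounds $\mathcal E_{ll}$ by $\max(\mathcal E_{jj},\mathcal E_{j+1,j+1})$.

*Off-diagonal terms with $|z|>\zeta$.* Put $a=v_l/t$ and $y=v_i/t\ge a$. Then $|1-a|\ge\zeta/2$ and

$$
\mathcal E_{il}=-\beta\log y-\frac m2\chi\Big(\frac{1-a}y\Big).
$$

If $y\ge2$, this is at most $-\beta\log2\le-\kappa/8$. If $y<2$, then

$$
\frac m4\chi\Big(\frac{1-a}y\Big)\ge\frac D8\cdot\frac{\zeta^2}{64}=\frac\kappa{8192},
$$

so $\mathcal E_{il}\le-\kappa/8192$ when $1\le y<2$.

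For $y=e^{-h}<1$, we also have $\chi((1-a)/y)\ge\chi((1-y)/y)=h-1+e^{-h}$. With $\vartheta=4\beta/m<1$,

$$
\sup_{h\ge0}\Big\{\beta h-\frac m4(h-1+e^{-h})\Big\}
=\frac m4\big[\vartheta+(1-\vartheta)\log(1-\vartheta)\big]\le\frac{m\vartheta^2}4\le\frac{\kappa^2}{2D}.
$$

Apply these two lower bounds on $\chi$ to the two halves of $\frac m2\chi$. This gives $\mathcal E_{il}\le\kappa^2/(2D)-\kappa/8192$. In every subcase, therefore, $\mathcal E_{il}\le-10^{-4}\kappa$.

Finally, $|\log(t/v_j)|\le2\tau$ implies

$$
\mathcal E_{jj}\ge-2\beta\tau-\frac m2(3\tau)^2\ge-\frac12\cdot10^{-4}\kappa .
$$

This provides the required gap. ∎

### C.4 Choosing the tree

Let $J=n-M$. The windows $I_j=[t_je^{-\tau/2},t_je^{\tau/2})$, for $0\le j\le J$, partition an interval $[t_-,t_+)$ with

$$
1/2\le t_+\le2,\qquad v_n/t_-\le2D^{-8}. \tag{18}
$$

For a leaf $x$ with path $a_0,\ldots,a_n=x$ and for $t\in I_j$, put

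$$
w_*(t)=\max\{w_j(t),w_{j+1}(t)\},\qquad
S(x,t)=\frac1{p\,w_*(t)}\sum_{u\ne a_j,a_{j+1}}\nu(u)\,g_{(1+1/D)t}(x-u).
$$

The slightly enlarged variance will absorb rounding errors and second moments.

**Lemma C.3.** *For each leaf address and each $t\in[t_-,t_+)$, the expectation of $S(x,t)$ over the random tree is at most $D^{-20}$.*

*Proof.* Let $t'=(1+2/D)t$. Then $|\log(t'/t_j)|\le2\tau/3$, and $w_i(t')\le Cw_i(t)$ for $i=j,j+1$. By (16),

$$
|x-a_i|^2\ge(m-1/D)v_i-Dv_n. \tag{19}
$$

Together with (18), this bounds the summand of each path node $a_i$ by $Cw_i(t')$.

Now fix $i<l$, and consider the level-$l$ nodes whose last common ancestor with $x$ is $a_i$. There are at most $N^{l-i}$ of them, each of mass at most $N^{-l}$. Condition on the entire path to $x$. The increments from $a_i$ to any such node are still successively uniform on their spheres, in subspaces of dimension at least $m+1$.

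Bound the kernel by $g_{t'}$ and apply Lemma C.1 from the last increment backward. With $T=t'+v_i-v_l$, the expected total of these summands is at most

$$
N^{-i}(t'/T)^{m/2}g_T(x-a_i)\le Cw_{il}(t').
$$

The last step uses (18), (19) and $T\ge\max(t,\tau v_i/2)$. Summing with Lemma C.2 gives $\mathbb ES\le C(n+1)^2p^{-1}D^{-40}\le D^{-20}$. ∎

Define

$$
\Sigma(x)=S(x,t_-)+\int_{t_-}^{t_+}S(x,t)\,\frac{dt}t .
$$

Its expectation is at most $(1+n\tau)D^{-20}\le D^{-16}$. From now on, **fix a tree for which the average of $\Sigma$ over the leaves is at most $D^{-16}$.**

## D From the Tree to a Self-Similar Law

### D.1 Separation and dimension

The law (4) is supported in $B(0,2\sqrt D)$. It decomposes as $\mu=\sum_u\nu(u)\mu_u$, where the *piece* $\mu_u$ is the law of $[u]+\gamma X$. Each piece lies within distance $\sqrt{v_n}$ of its node. Pieces with different digits $[u]$ are at distance at least $\delta-4\gamma\sqrt D\ge\delta/2$. After merging equal digits, $\mu$ is therefore self-similar with strong separation.

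Let $H_*$ be the Shannon entropy of $[u_0]$, and put $\ell=\log(1/\gamma)$. By separation, the mass of $B(X,\gamma^q)$ lies between the probabilities of the first $q+q_0$ and the first $q-q_0$ digits of $X$, for a fixed $q_0$. The strong law of large numbers then shows that the LID equals $H_*/\ell$ almost everywhere.

A node with the same digit as a leaf $x$ lies within $\sqrt{v_n}$ of $x$. By (16) and (18), it is neither $a_J$ nor $a_{J+1}$, and its kernel value in $S(x,t_-)$ is at least $1/2$. The probability of the digit $[x]$ is thus at most $2N^{-J}\Sigma(x)$. Jensen's inequality over the leaves, together with a count of the nodes, gives

$$
(1-np)J\log N\le H_*\le n\log N+1. \tag{20}
$$

Since $\log(1/\gamma_0)\le n\tau/2+2D$, we obtain

$$
\frac{H_*}{\log(1/\gamma_0)}\ge\frac{(1-np)(1-M/n)(m-\kappa/2)}{1+4D/(n\tau)}\ge m-\frac\kappa2-1\ge D-\kappa\ge d .
$$

We may therefore take $\gamma=e^{-H_*/d}\le\gamma_0$. The LID is then $d$, and

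$$
\ell=H_*/d\ge\max\{n\tau/2,\ cnD\tau/d\}. \tag{21}
$$

### D.2 Rescaling one period

The $q$-th *period* consists of the scales $\varepsilon^2=\gamma^{2q}t$ with $\gamma^2t_+\le t<t_+$. It has length $\ell$ in the variable $s$.

Fix the sequence $(u_i)$ that defines the query $X$. Apply the similarity $y\mapsto\gamma^{-q}(y-\sum_{i<q}\gamma^i[u_i])$, and divide the measure by the probability of the first $q$ digits. The readouts are unchanged when the noise variance is rescaled to $t$. The query becomes a point $x'$ in the piece of $u_q$. The measure becomes $\mu+\mu^{\rm out}$, where $\mu^{\rm out}$ comes from sequences with different initial digits.

Sequences that first differ at position $q-i$ are mapped to distance at least $\delta\gamma^{-i}/2\ge e^{iD}/2$ from $x'$. Their rescaled mass is at most $(pN^{-n})^{-i}\le e^{iD^5/2}$. Write $h(y)=|y-x'|/\sqrt t$. Since $t\le2$ and $(1+h^2)e^{-h^2/2}\le4e^{-h^2/4}$,

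$$
\int(1+h^2)e^{-h^2/2}\,d\mu^{\rm out}\le4\sum_{i\ge1}\exp\Big(\frac{iD^5}2-\frac{e^{2iD}}{32}\Big)\le\exp(-e^D). \tag{22}
$$

Let $\widehat\Phi(t)=\int e^{-h^2/2}\,d(\mu+\mu^{\rm out})$. The piece containing $x'$ has diameter at most $4\gamma\sqrt D$, so

$$
\widehat\Phi(t_+)\le2,\qquad \widehat\Phi(\gamma^2t_+)\ge\nu(u_q)e^{-16D}. \tag{23}
$$

By (5) and $R\le F$, the integral of $R_s$ over any interval of scales is at most the decrease of $\log\widehat\Phi$ on that interval. If $u_q$ is an internal node, which has probability $np=D^{-6}$, we use only the resulting bound

$$
\int_{\text{period }q}R_s\,ds\le D^5. \tag{24}
$$

### D.3 A period whose node is a leaf

Suppose $u_q=x$ is a leaf, and let $t\in I_j$. On the piece of any node $u$, (18) shows that $h$ differs from $|u-x|/\sqrt t$ by at most $1/D$. Therefore

$$
\frac{(1+h^2)e^{-h^2/2}}{g_{(1+1/D)t}(x-u)}\le C(1+h^2)\exp\Big(\frac hD-\frac{h^2}{2D+2}\Big)\le CD .
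$$

Call everything except the pieces of $a_j$ and $a_{j+1}$ the *remainder*. Since $pw_*(t)\ge e^{-D^5}$, the last display and (22) give

$$
\int_{\text{remainder}}(1+h^2)e^{-h^2/2}\le p\,w_*(t)\big(CD\,S(x,t)+D^{-20}\big). \tag{25}
$$

On the piece of $a_i$ for $i=j,j+1$, (16) gives $h^2=mv_i/t+O(1)=D+O(D\tau)$. This piece thus contributes between $cpw_i(t)$ and $Cpw_i(t)$ to $\widehat\Phi(t)$.

Let $a$ be whichever of $a_j,a_{j+1}$ has the larger $w_i(t)$. Response is at most the posterior mean of $|y-a|^2/t$. This function is at most $2D^{-8}$ on the piece of $a$, at most $CD\tau$ on the other piece, and at most $CD(1+h^2)$ on the remainder. Equations (1), (17) and (25) now yield

$$
R_s\le CD\tau\,e^{-|t_j/t-1|\log N}+CD^2S(x,t)+CD^{-8}, \tag{26}
$$

$$
|F_s-D|\le CD\tau+CD^2S(x,t). \tag{27}
$$

We have $|ds|=dt/(2t)$, so the first term of (26) integrates over $I_j$ to at most $CD\tau/\log N\le C$. Summing over the windows gives

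$$
\int_{t_-\le t<t_+}R_s\,ds\le Cn+CD^2\Sigma(x). \tag{28}
$$

For the rest of the period, (25) and the two piece estimates give $\widehat\Phi(t_-)\le CN^{-J}(1+D\Sigma(x))$. With (23) and $\nu(x)\ge N^{-n}/2$, we conclude that

$$
\int_{\gamma^2t_+\le t<t_-}R_s\,ds\le M\log N+CD+D\Sigma(x)\le CD\log D+D\Sigma(x). \tag{29}
$$

### D.4 Proof of Theorem 2.3

All the bounds for period $q$ depend only on $u_q$. These nodes are independent, identically distributed and take finitely many values. By the strong law, each upper scale average is almost surely at most the mean of its one-period bound divided by $\ell$.

**Averaged Response.** By (24), (28), (29) and the choice of tree, the mean bound on the integral of Response over a period is at most $Cn$. Then (21) gives

$$
\overline R(X)\le\frac{Cn}\ell\le\frac{Cd}{D\tau}\le\frac{Cd}{\sqrt{Dk}},
$$

because $\kappa\ge10^{-6}k$. This proves (1).

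**Scales with $R_s>1/D$.** In a leaf period, the first term of (26) exceeds $1/(3D)$ on a set of length at most $C\log D/\log N$ per window. By Markov's inequality, the second term exceeds $1/(3D)$ on total length at most $CD^3\Sigma(x)$. The third term never does. Markov's inequality applied to (24) and (29) handles all other scales. The mean bound on the exceptional length per period is therefore at most

$$
\frac{Cn\log D}{\log N}+CD^2\log D\le\frac{Cn\log D}{\log N}.
$$

Dividing by $\ell\ge n\tau/2$ and using $\tau\log N\ge ck$ proves (2).

**Accuracy of Full.** If $k>10^{-6}D$, claim (3) is trivial for large $C$. Otherwise $\kappa=k$, and (20) gives $\ell\le(nD\tau/2+1)/(D-k)$. The windows have total length $(J+1)\tau/2$ in $s$, so they fill a fraction at least $1-2k/D$ of each period.

Periods with an internal node have frequency $D^{-6}$. In a leaf period, $D^2S(x,t)>1$ on length at most $D^2\Sigma(x)$, whose leaf average is at most $D^{-14}$. At all remaining scales in the windows, (27) gives

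$$
|F_s-d|\le k+CD\tau+C\le C\sqrt{Dk}.
$$

The excluded scales have upper density at most $Ck/D$, which proves (3). ∎
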